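# Marginal Laws of Finitely Many Typical Smooth Observables Do Not Separate the Invariant Measures of a Hyperbolic Toral Automorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein tests for empirical-measure convergence compare trajectories through the marginal laws of a few scalar observables. We ask whether these laws determine the invariant measure of the state. For every hyperbolic automorphism of $\mathbb T^d$, every $p$, and a typical (residual and prevalent) family of $p$ smooth observables, we construct two mutually singular mixing invariant measures under which each observable has exactly the same law. The proof shows that the long-run covariance operator is Fredholm and uses it to correct a random Riesz product. We also prove results in the opposite direction. On $\mathbb T^2$, the joint law of two consecutive readings of a typical smooth observable determines every invariant measure, and its marginal law determines every ergodic measure with less than half the maximal entropy. For any injective Lipschitz self-map of a compact Euclidean set with countably many periodic points, the marginal law of one specially built $C^\infty$ observable determines every invariant measure.

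## 1. Introduction

To validate a dynamical model, one often has to decide whether two trajectories settle into the same statistical steady state. Yordanov and Hristov [1] test this with the statistic
$$
\sqrt n\,W_1\bigl(\hat\mu_n^{(1)},\hat\mu_n^{(2)}\bigr)=\sqrt n\int_{\mathbb R}\bigl|\hat F_n^{(1)}(t)-\hat F_n^{(2)}(t)\bigr|\,dt,
$$
calibrated by the limit theorem of Dedecker and Merlevède [2]. The statistic is one-dimensional, so for the double pendulum they apply it to four observables separately. Their power result covers alternatives under which the law of the observable changes. The question of interest, however, concerns the invariant measure of the state. It is therefore necessary to know whether
$$
(f_i)_*\mu=(f_i)_*\nu\quad(i=1,\dots,p)\qquad\Longrightarrow\qquad\mu=\nu \tag{1.1}
$$
for measures $\mu,\nu$ that are invariant under the dynamics $T$.

For arbitrary measures on a planar domain and $C^1$ observables, (1.1) fails by the work of Vitushkin and Henkin on linear superpositions [3]. Invariance changes the problem. The hypothesis of (1.1) then gives equal laws for all the functions $f_i\circ T^k$, and in a chaotic system these resolve arbitrarily small scales.

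Known positive results use joint laws. Delay embedding theorems [4, 5] imply that $2d+1$ consecutive readings of a generic observable determine a measure in dimension $d$, under conditions on periodic points [6]. For one measure fixed in advance, $d+1$ readings give almost sure injectivity [7]. The closest negative result we know is in the appendix of Han [8]. There a Riesz product gives, for every hyperbolic automorphism of $\mathbb T^2$, a singular invariant measure with a uniform coordinate projection. A coordinate sees only one line of frequencies, which the product can avoid. A typical observable has curved level sets and critical points, and it sees frequencies in every direction.

Our first and main contribution is Theorem 7: **for every hyperbolic toral automorphism and a typical finite family of smooth observables, (1.1) fails for a pair of mixing measures.** The two measures depend on the observables and can be taken arbitrarily close to Lebesgue measure.

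Our second contribution identifies the missing information on $\mathbb T^2$. For typical $f$, the joint law of $(f,f\circ T)$ determines every invariant measure (Corollary 10). This follows from a delay theorem that holds for all invariant measures at once (Theorem 9).

Our third contribution shows that "typical" cannot be replaced by "every". For an injective Lipschitz self-map of a compact Euclidean set with countably many periodic points, some single $C^\infty$ observable satisfies (1.1) (Theorem 11).

Section 2.1 specifies the observables. Sections 2.2 and 2.3 develop the two ingredients of the main theorem, which is proved in Section 2.4. Section 2.5 contains the positive results. Section 3 returns to testing, Section 4 concludes, and the appendix supplies an entropy count.

## 2. Main Results

### 2.1. Typical and Nondegenerate Observables

A smooth observable on a compact set $X\subset\mathbb R^D$ is the restriction of a real function in $C^\infty(\mathbb R^D)$. We embed $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ in $\mathbb R^{2d}$ by sines and cosines. Invariant measures are Borel probability measures.

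**Definition 1 (Typical observables).** A closed set $F\subset C^\infty(\mathbb R^D)^p$ is *thin* if there is a degree $\ell$ such that, for every $f$, we have $f+P\notin F$ for Lebesgue-almost every tuple $P$ of polynomials of degree at most $\ell$. A property is *typical* if it holds outside a countable union of thin sets.

A typical property is both residual and prevalent in the sense of [9].

Through Section 2.4, $Tx=Ax$ on $\mathbb T^d$, where $d\ge2$ and $A\in GL_d(\mathbb Z)$ has no eigenvalue of modulus one. Write
$$
B=A^\top,\qquad e_\xi(x)=e^{2\pi i\xi\cdot x},\qquad U\psi=\psi\circ T,
$$
so that $Ue_\xi=e_{B\xi}$. Unmarked norms and inner products are those of $L^2(dx)$. The constants $c,C>0$ may change from line to line.

Split $\xi=\xi^u+\xi^s$ along the expanding and contracting subspaces of $B$. For some $\lambda>1$,
$$
|B^{-k}\xi^u|\le C\lambda^{-k}|\xi^u|,\qquad |B^k\xi^s|\le C\lambda^{-k}|\xi^s|\qquad(k\ge0). \tag{2.1}
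$$
Katznelson's lemma [10] states that
$$
\min(|\xi^u|,|\xi^s|)\ge c|\xi|^{-d}\qquad(\xi\in\mathbb Z^d\setminus\{0\}). \tag{2.2}
$$
For every nonzero integer vector $\xi$ there is also a $k_0$ such that
$$
|B^k\xi|\ge c\lambda^{|k-k_0|}\qquad(k\in\mathbb Z). \tag{2.3}
$$
To see this, choose $k_0$ so that the expanding component is the larger one at time $k_0$ and the contracting component is the larger one at time $k_0-1$. These two components have length at least $1/2$, and (2.1) applies.

Fix unit vectors $\mathbf a^u$ and $\mathbf a^s$ orthogonal to the contracting and expanding subspaces, respectively. Then $|\xi\cdot\mathbf a^u|\le|\xi^u|$ and $|\xi\cdot\mathbf a^s|\le|\xi^s|$. For orthonormal vectors $\mathbf a,\mathbf b$, put
$$
V^f_{\mathbf a,\mathbf b}=(\partial_{\mathbf b}f)\,\partial_{\mathbf a}-(\partial_{\mathbf a}f)\,\partial_{\mathbf b}.
$$
This vector field is divergence-free and annihilates $f$.

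**Definition 2 (Nondegenerate family).** Smooth observables $f_1,\dots,f_p$ are *nondegenerate* if each $f=f_i$ satisfies the following conditions.

- **(N1)** At every critical point, the Hessian is invertible, $\partial_{\mathbf a^u}^2f\ne0$ and $\partial_{\mathbf a^s}^2f\ne0$.
- **(N2)** For every $x$ and every unit vector $\mathbf a$, some $\partial_{\mathbf a}^lf(x)$ with $1\le l\le2d$ is nonzero.
- **(N3)** Let $h=f_j\circ T^k$, where $j\ne i$ or $k\ne0$. Then $f$ and $h$ have no common critical point. At each regular point of $f$, some $(V^f_{\mathbf a,\mathbf b})^lh$ is nonzero, where $\mathbf a,\mathbf b$ are standard basis vectors and $1\le l\le d+1$.

**Proposition 1 (Nondegeneracy is typical).** *For every $p$, a typical family $f_1,\dots,f_p$ is nondegenerate.*

*Proof.* Polynomials of degree $4d+1$ realize arbitrary jets of order $2d$ at two distinct points. Hence the map from the perturbation $P$ to the jets of $f$ and $h$ at $x$ is onto, unless $i=j$ and $T^kx=x$.

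Failure of (N1) lies in finitely many submanifolds of jet space of codimension at least $d+1$. A common critical point has codimension $2d$. At a regular point some $V^f_{\mathbf a,\mathbf b}$ is nonzero, and the vanishing of $d+1$ derivatives of $h$ along its orbit has codimension $d+1$. In each of these cases $x$ ranges over a manifold of dimension $d$. Failure of (N2) has codimension $2d$, while $(x,\mathbf a)$ ranges over a manifold of dimension $2d-1$. The exceptional $P$ therefore lie in projections of manifolds of dimension smaller than that of the space of perturbations, and form a null set.

For $k\ne0$, the map $T^k$ has finitely many fixed points. At each of them $\nabla f$ and $\nabla(f\circ T^k)=B^k\nabla f$ are linearly independent for almost every $P$, which gives (N3) there.

Finally, the set of degenerate families is a countable union of closed sets. This follows from compactness of the torus and the sphere, after writing "regular" as "$|\nabla f|\ge1/n$ for some $n$". ∎

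### 2.2. The Long-Run Covariance Operator

Let $\mathcal H^\alpha$ be the space of mean-zero functions with
$$
\|\psi\|_{\mathcal H^\alpha}^2=\sum_{\xi\ne0}\log^{2\alpha}(2+|\xi|)\,|\hat\psi(\xi)|^2<\infty.
$$
By interpolation of weighted $\ell^2$ spaces, both functions and operators satisfy
$$
\|\cdot\|_{\mathcal H^2}\le\|\cdot\|_{\mathcal H^0}^{1/2}\,\|\cdot\|_{\mathcal H^4}^{1/2}. \tag{2.4}
$$
Put $R_j=2^{2^j}$ for $j\ge0$ and $R_{-1}=0$. Let $Q_j$ be the projection on the frequencies $R_{j-1}<|\xi|\le R_j$. Then $\|\psi\|^2_{\mathcal H^\alpha}\asymp\sum_j4^{\alpha j}\|Q_j\psi\|^2$. Let $\Pi^u_\theta$ be the projection on the cone $\{\xi\ne0:|\xi^u|\le\theta|\xi|\}$, and define $\Pi^s_\theta$ in the same way.

**Lemma 2 (Non-concentration).** *Let $V$ be a smooth divergence-free vector field, and let $u\in L^2$ be invariant under its flow. Let $w$ be real and smooth on an open flow-invariant set, with $|V^lw|\le C_0$ for $l\le J+1$, where $J\geq1$. Let $F$ be a Borel subset on which $\max_{0\le l\le J}|V^lw|\ge c_0>0$. Then*
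$$
\int_{F\cap\{|w|\le\epsilon\}}|u|^2\,dx\le C\epsilon^{1/J}\|u\|^2,
$$
*where $C$ depends only on $J,c_0,C_0$.*

*Proof.* We may assume $\epsilon<\min(1,c_0/2)$. Divide $[0,1]$ into boundedly many intervals on which each $V^lw$, $l\le J$, varies by less than $c_0/2$ along any orbit. If the orbit meets $F$ during such an interval, one of these derivatives has modulus at least $c_0/2$ throughout it.

Van der Corput's sublevel estimate [11] says that a function on an interval whose $l$-th derivative has modulus at least $c$, with $l\ge1$, lies in $[-\epsilon,\epsilon]$ on a set of length at most $C_l(\epsilon/c)^{1/l}$. Thus every orbit spends time at most $C\epsilon^{1/J}$ in $Z=F\cap\{|w|\le\epsilon\}$ during $[0,1]$. The flow $\varphi_t$ preserves $dx$ and $u$, so
$$
\int_Z|u|^2\,dx=\int|u(x)|^2\int_0^1\mathbf 1_Z(\varphi_tx)\,dt\,dx\le C\epsilon^{1/J}\|u\|^2.\qquad∎
$$

**Lemma 3 (Conditioning on one observable).** *Suppose that $f$ satisfies (N1) and (N2), and let $E$ be conditional expectation given $f$ under Lebesgue measure. There is a $\delta=\delta(d)\in(0,1)$ such that:*

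*(a) $E$ is bounded on $\mathcal H^2$ and on $\mathcal H^4$;*

*(b) $\|Ee_\xi\|_{\mathcal H^2}\le C|\xi|^{-\delta}$ for $\xi\ne0$;*

*(c) $\|\Pi^u_\theta E\|+\|\Pi^s_\theta E\|\le C\theta^\delta$ for $\theta>0$.*

*Proof.* Put $J=2d-1$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$.

(a) For smooth $\psi$, let $r_\psi$ be the density of $f_*(\psi\,dx)$. Then $E\psi=g\circ f$ with $g=r_\psi/r_1$. At regular values, integration by parts gives
$$
r_\psi'=r_{\operatorname{div}(\psi\nabla f/|\nabla f|^2)}.
$$
Let $\Delta(t)$ be the distance from $t$ to the critical values. Since $f$ is a Morse function, $|\nabla f|^2\ge c\,\Delta(f)$, and $\{\Delta(f)\le2\epsilon\}$ has volume at most $C\epsilon^{1/2}$. Hence $|g|\le\|\psi\|_\infty$ and $|g'|\le C\|\psi\|_{C^1}/\Delta$.

It follows that $\beta(\Delta(f)/\epsilon)E\psi$ has Lipschitz constant at most $C\epsilon^{-1}\|\psi\|_{C^1}$. It differs from $E\psi$ by at most $C\epsilon^{1/4}\|\psi\|_{C^1}$ in $L^2$. Taking $\epsilon=R^{-4/5}$, we find that the part of $E\psi$ above frequency $R$ has norm at most $CR^{-1/5}\|\psi\|_{C^1}$.

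Since $\|Q_j\psi\|_{C^1}\le CR_j^d\|Q_j\psi\|$, there is a $j_0=j_0(d)$ such that
$$
\|Q_lEQ_j\|\le CR_{l-1}^{-1/10}\qquad(l\ge j+j_0).
$$
For all other $l,j$ this norm is at most one. For $\alpha>0$, the matrix $2^{\alpha(l-j)}\|Q_lEQ_j\|$ therefore has bounded row and column sums, and Schur's test proves (a).

(b) Take $\mathbf b=\xi/|\xi|$, a unit vector $\mathbf a\perp\xi$, and $V=V^f_{\mathbf a,\mathbf b}$. Then
$$
Ve_\xi=-2\pi i|\xi|(\partial_{\mathbf a}f)e_\xi.
$$
By (N2) and Lemma 2, applied to the constant field $\partial_{\mathbf a}$ and $u=1$, the set $\{|\partial_{\mathbf a}f|\le2\epsilon\}$ has volume at most $C\epsilon^{1/J}$, uniformly in $\mathbf a$. Insert the cutoff $\beta(\partial_{\mathbf a}f/\epsilon)$ and integrate by parts along $V$. For smooth $g$ with $|g|\le1$, this gives
$$
\Bigl|\int g(f)\,e_\xi\,dx\Bigr|\le C\epsilon^{1/J}+C\epsilon^{-2}|\xi|^{-1}.
$$
With $\epsilon=|\xi|^{-1/3}$ we obtain $\|Ee_\xi\|^2\le\|Ee_\xi\|_{L^1}\le C|\xi|^{-1/(3J)}$. By (a), $\|Ee_\xi\|_{\mathcal H^4}\le C\log^4(2+|\xi|)$. Now apply (2.4).

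(c) We treat $\Pi=\Pi^u_\theta$ with $\theta$ small. The other cone is handled identically. Use orthonormal coordinates whose first axis is $\mathbf a^u$, so that $|\xi_1|\le\theta|\xi|$ on the cone. It suffices to estimate $\Pi u$ for $u=g\circ f$ with $g$ smooth. On the regular set, put
$$
\mathbf n=\nabla f/|\nabla f|,\qquad w=\mathbf n_1,\qquad\chi=\beta(w/\epsilon).
$$

*The region where $w$ is small.* The sets $F_l=\{|\mathbf n_l|\ge1/(2\sqrt d)\}$, $2\le l\le d$, cover $\{|w|\le1/2\}$. Fix $l$, and let $V=(\partial_lf)\partial_1-(\partial_1f)\partial_l$. Along $V$, the derivative of $\nabla f$ is linear in $\nabla f$ with smooth coefficients. Each $V^rw$ is thus a smooth function of $(x,\mathbf n)$, and is bounded. Moreover,
$$
Vw=\mathbf n_l\,\partial_1^2f+O(|w|).
$$
By (N1), $|w|+|Vw|\ge c$ on the part of $F_l$ near the critical points.

At a point of $F_l$ where $w=0$, let $\partial_1^{r+1}f$ be the first nonzero derivative in the first direction. By (N2), $1\le r\le J$. In coordinates centered at this point, the orbit is a planar graph $x_l=O(x_1^{r+1})$. Along it $\partial_1f$ vanishes to order exactly $r$, so $V^rw\ne0$. By compactness, $\max_{r\le J}|V^rw|\ge c$ on $F_l$. Lemma 2 gives
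$$
\|(1-\chi)u\|\le C\epsilon^{1/(2J)}\|u\|. \tag{2.5}
$$

*The remaining region.* On the support of $\chi$ we have $\nabla u=\mathbf c\,\partial_1u$, where $\mathbf c=\mathbf n/w$ and $|\mathbf c|\le1/\epsilon$. Use a smooth dyadic partition in $|\nabla f|$ to write $\chi=\sum_\rho\chi_\rho$, with $\chi_\rho$ supported in
$$
O_\rho=\{\rho/2\le|\nabla f|\le2\rho\}.
$$
This set has volume at most $C\rho^d$, and $|\nabla\mathbf n|\le C/\rho$ on it. Hence
$$
\nabla(\chi_\rho u)-\partial_1(\mathbf c\chi_\rho u)=b_\rho u,\qquad|b_\rho|\le C\epsilon^{-2}\rho^{-1}\mathbf 1_{O_\rho}.
$$
Let $M$ be the Fourier multiplier that takes the scalar product with $\xi_1\xi/|\xi|^2$ on the cone and vanishes elsewhere. Its norm is at most $\theta$. Define
$$
G_\rho=\Pi(\chi_\rho u)-M(\mathbf c\chi_\rho u),\qquad\text{so that}\qquad\hat G_\rho(\xi)=\frac{\xi\cdot\widehat{b_\rho u}(\xi)}{2\pi i|\xi|^2}\quad\text{on the cone}. \tag{2.6}
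$$

For dyadic $R\ge1$, let $P_R$ project on the part of the cone with $R\le|\xi|<2R$. This part contains at most $C(\theta R+1)R^{d-1}$ lattice points. If it contains any, (2.2) gives $R^{-1}\le C\theta^{1/(d+1)}$. The number of points is therefore at most $C\theta^{1/(d+1)}R^d$.

Put $1/q=1/2+1/(2d)$, $\gamma=1/(2d(d+1))$ and $u_\rho=\|u\|_{L^2(O_\rho)}$. The Hausdorff–Young and Hölder inequalities give
$$
\|P_Rh\|\le C\theta^\gamma R^{1/2}\|h\|_{L^q},\qquad\|u\|_{L^q(O_\rho)}\le C\rho^{1/2}u_\rho.
$$
Applying these bounds to each of the two expressions in (2.6), we get
$$
\|P_RG_\rho\|\le C\epsilon^{-2}\theta^\gamma\min\{(R\rho)^{1/2},(R\rho)^{-1/2}\}\,u_\rho.
$$
Since $\sum_\rho u_\rho^2\le3\|u\|^2$, Schur's test yields
$$
\|\Pi(\chi u)\|\le\|M(\mathbf c\chi u)\|+\Bigl\|\sum_\rho G_\rho\Bigr\|\le C\bigl(\theta\epsilon^{-1}+\theta^\gamma\epsilon^{-2}\bigr)\|u\|.
$$
Combine this with (2.5) and take $\epsilon=\theta^{\gamma/3}$. ∎

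Now fix a nondegenerate family. Let $E_i$ be conditional expectation given $f_i$, and set $\mathcal Y^\alpha=\prod_{i=1}^p(E_iL^2\cap\mathcal H^\alpha)$. The *long-run covariance operator* is
$$
(\Sigma u)_i=\sum_{j=1}^p\sum_{k\in\mathbb Z}E_iU^ku_j.
$$
Its quadratic form is the long-run variance of $\sum_iu_i$ under Lebesgue measure. For $p=1$, it is the operator form of the covariance used to calibrate the tests in [1].

**Proposition 4 (Fredholm property).** *On both $\mathcal Y^0$ and $\mathcal Y^2$, the series defining $\Sigma$ converges in operator norm and $\Sigma-I$ is compact.*

*Proof.* Let $k>0$. If $|\xi^u|>\lambda^{-k}|\xi|$, then (2.1) gives
$$
|B^k\xi^s|\le C|\xi^u|\le C\lambda^{-k}|B^k\xi|.
$$
Thus $U^k$ carries the frequencies outside the first cone into the second. By Lemma 3(c),
$$
\|E_iU^kE_j\|_{\mathcal H^0}\le\|\Pi^u_{\lambda^{-k}}E_j\|+\|\Pi^s_{C\lambda^{-k}}E_i\|\le C\lambda^{-\delta k}.
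$$
Negative $k$ follow by taking adjoints. On $\mathcal H^4$ the norm is at most $C(1+|k|)^4$. By (2.4), the norms on $\mathcal H^2$ are also summable.

It remains to show that each term with $j\ne i$ or $k\ne0$ is compact. Put $f=f_i$ and $h=f_j\circ T^k$. With $E_f,E_h$ the corresponding conditional expectations, $E_iU^kE_j=E_fE_hU^k$. We split the torus into three sets.

Let $O$ be the union of the open balls of radius $r$ about the critical points of $f$. At each such point some $V^h_{\mathbf a,\mathbf b}$ is nonzero. Apply Lemma 2 near that point, with $w$ vanishing there and having nonzero derivative along this field. We obtain $\|\mathbf 1_OE_h\|\le Cr^{1/2}$.

Let $Z$ be the set of points outside $O$ at which $|V^f_{\mathbf a,\mathbf b}h|<\epsilon$ for all pairs of standard basis vectors. By (N3), compactness, and Lemma 2 with $w=V^f_{\mathbf a,\mathbf b}h$, we have $\|E_f\mathbf 1_Z\|\le C_r\epsilon^{1/(2d)}$.

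On the remaining compact set $K$, the map $(f,h)$ is a submersion. Partition $K$ into finitely many pieces $K'$, each inside a coordinate box whose first two coordinates are $f$ and $h$. On the corresponding rectangle, $(f,h)_*(\mathbf 1_{K'}dx)$ has bounded density, while the densities of $f_*dx$ and $h_*dx$ are bounded below. Hence $E_f\mathbf 1_{K'}E_h$ has a bounded kernel with respect to these two probability measures, and is Hilbert–Schmidt.

Letting $\epsilon\to0$ and then $r\to0$ proves compactness on $\mathcal H^0$. Consequently, the composition of $E_iU^kE_j$ with the projection on frequencies above $R$ tends to zero in norm on $\mathcal H^0$. It stays bounded on $\mathcal H^4$, so it tends to zero on $\mathcal H^2$ by (2.4). This proves compactness on $\mathcal H^2$. ∎

Call a distribution *invisible* if it annihilates $g\circ f_i$ for every $i$ and every smooth $g$. Two probability measures give each $f_i$ the same law exactly when their difference is invisible.

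For $\psi\in\mathcal H^2$, define the invariant distribution $S\psi=\sum_{k\in\mathbb Z}U^k\psi$. It is well defined, because (2.3) and the Cauchy–Schwarz inequality give
$$
|\widehat{S\psi}(\xi)|\le\sum_k|\hat\psi(B^k\xi)|\le C\|\psi\|_{\mathcal H^2}. \tag{2.7}
$$
For a distribution $\Theta$ with $\hat\Theta(0)=0$, set
$$
\|\Theta\|_{\mathcal M}=\sum_{\xi\ne0}|\xi|^{-\delta}|\hat\Theta(\xi)|.
$$
Let $\mathcal M$ be the space of real $T$-invariant $\Theta$ for which this norm is finite.

**Proposition 5 (Linear correction).** *There is a bounded linear map $L$ from $\mathcal M$ to the real functions in $\mathcal H^2$ such that $\Theta-SL\Theta$ is invisible for every $\Theta\in\mathcal M$.*

*Proof.* Let $\mathcal K$ be the kernel of $\Sigma$ in $\mathcal Y^0$. It is finite-dimensional. Since $\Sigma$ is self-adjoint on $\mathcal Y^0$,
$$
\Sigma\mathcal Y^2\subset\mathcal Y^2\cap\mathcal K^\perp.
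$$
By Lemma 3(a), $\mathcal Y^2$ is dense in $\mathcal Y^0$, so the right side has codimension $\dim\mathcal K$ in $\mathcal Y^2$. By Proposition 4, the left side has codimension $\dim(\mathcal K\cap\mathcal Y^2)\le\dim\mathcal K$. The two sides are therefore equal.

By Lemma 3(b), the formula $E_i\Theta=\sum_\xi\hat\Theta(\xi)E_ie_\xi$ defines a bounded map $\Theta\mapsto(E_i\Theta)_i$ from $\mathcal M$ to $\mathcal Y^2$. We claim that its image is orthogonal to $\mathcal K$.

Let $u\in\mathcal K$ and $s=\sum_iu_i$. Lemma 3(b) gives $|\hat s(\xi)|\le C|\xi|^{-\delta}$, so $\hat s$ is summable along each $B$-orbit. Also,
$$
\frac1n\Bigl\|\sum_{k=0}^{n-1}U^ks\Bigr\|^2\longrightarrow\langle\Sigma u,u\rangle=0.
$$
The contribution of the orbit of $\xi$ to the left side tends to $|\sum_k\hat s(B^k\xi)|^2$, so every orbit sum vanishes. Since $\hat\Theta$ is constant on orbits, the absolutely convergent series
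$$
\sum_i\langle E_i\Theta,u_i\rangle=\sum_\xi\hat\Theta(\xi)\overline{\hat s(\xi)}
$$
is zero. This proves the claim.

We can therefore solve $\Sigma u=(E_i\Theta)_i$ with $u\in\mathcal Y^2$ depending boundedly and linearly on $\Theta$. Taking real parts, we may assume that $u$ is real. Put $L\Theta=\sum_ju_j$. For smooth $g$,
$$
\langle SL\Theta,g\circ f_i\rangle=\langle(\Sigma u)_i,g\circ f_i\rangle=\langle\Theta,g\circ f_i\rangle.\qquad∎
$$

### 2.3. Random Riesz Products

The distribution $S\psi$ is usually not a measure. We now realize it, up to a small error in $\mathcal M$, as half the difference of two mixing measures. The frequency blocks of $\psi$ enter a Riesz product at random times, with higher blocks used more rarely and given more room.

**Proposition 6 (Realization by mixing measures).** *There are constants $c_1,C>0$ with the following property. For all small $\epsilon>0$ and every real $\psi$ with $\|\psi\|_{\mathcal H^2}\le c_1\epsilon$, there is a mixing invariant measure $\mu_\psi$ such that*
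$$
\tfrac12(\mu_\psi-\mu_{-\psi})=S\psi+\mathcal N(\psi),\qquad\mathcal N(\psi)\in\mathcal M. \tag{2.8}
$$
*Moreover, $\mathcal N(0)=0$,*
$$
\|\mathcal N(\psi)-\mathcal N(\psi')\|_{\mathcal M}\le C\epsilon\|\psi-\psi'\|_{\mathcal H^2}, \tag{2.9}
$$
*and $|\hat\mu_\psi(\xi)|\le C\epsilon|\xi|^\delta$ for $\xi\ne0$.*

*Proof.* **Step 1: random marks.** Put $\kappa=\delta/8$, $N_j=N2^j$ and $\pi_j=\epsilon4^{-j}$. The integer $N$ is fixed in Step 2 and does not depend on $\epsilon$.

We use a hard-core thinning of Matérn type. Each site $k\in\mathbb Z$ independently proposes the label $j\ge0$ with probability $\pi_j$, and otherwise proposes nothing. Retain the proposal $(k,j)$ unless another proposal $(k',j')$ has $j'\ge j$ and $|k-k'|\le2N_{j'}$. Call the retained pairs *marks*, and let $\omega$ be the set of marks.

The process $\omega$ is a factor of an i.i.d. sequence, so it is stationary and mixing. Distinct marks satisfy
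$$
|k-k'|>N_j+N_{j'}. \tag{2.10}
$$
For small $\epsilon$, the probability $q_j=\mathbb P((0,j)\in\omega)$ satisfies
$$
\pi_j\ge q_j\ge\pi_j(1-8N\epsilon)\ge\pi_j/2.
$$
Any prescribed marks $(k_i,j_i)$ are all present with probability at most $\prod_i\pi_{j_i}$.

**Step 2: the factors.** Set $v_j=Q_j\psi/q_j$. Then $\|v_j\|\le C\|\psi\|_{\mathcal H^2}/\epsilon$, and we choose $c_1$ so that $\|v_j\|\le1$. Define
$$
\sigma_j=v_j+\tfrac12\bigl(v_j^2-\|v_j\|^2\bigr).
$$
This trigonometric polynomial has mean zero, and
$$
1+\sigma_j=\tfrac12(1+v_j)^2+\tfrac12\bigl(1-\|v_j\|^2\bigr)\ge0.
$$
In particular $|\hat\sigma_j|\le1$. Its frequencies $\eta$ satisfy $0<|\eta|\le2R_j$. With primes denoting the objects built from $\psi'$, the Cauchy–Schwarz inequality gives $\|\hat\sigma_j\|_{\ell^1}\le CR_j^d$ and $\|\hat\sigma_j-\hat\sigma'_j\|_{\ell^1}\le CR_j^d\|v_j-v_j'\|$.

We have $\lambda^{\kappa N_j}=R_j^{\kappa N\log_2\lambda}$. By (2.1) and (2.2), we can therefore fix $N$ so large that, for all $j$, all integer vectors with $0<|\eta|\le2R_j$, and all $k\ge0$,
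$$
\|\hat\sigma_j\|_{\ell^1}\le\lambda^{\kappa N_j},\qquad\|\hat\sigma_j-\hat\sigma_j'\|_{\ell^1}\le\lambda^{\kappa N_j}\|v_j-v_j'\|, \tag{2.11}
$$
$$
|\eta^u|,|\eta^s|\ge\lambda^{-\kappa N_j},\qquad|B^{-k}\eta^u|,|B^k\eta^s|\le\lambda^{\kappa N_j-k}. \tag{2.12}
$$
We also require $\sum_{k\ge N}\lambda^{-k/2}\le1/4$.

**Step 3: frequencies of products.** Take marks $(k_i,j_i)$ with $k_1<\dots<k_r$. Every frequency of $\prod_iU^{k_i}\sigma_{j_i}$ has the form $\xi=\sum_iB^{k_i}\eta_i$, where $0<|\eta_i|\le2R_{j_i}$. For an integer $t\ge k_r+N_{j_r}$, (2.10) and (2.12) give
$$
|(B^{-t}\xi)^u|\le\sum_i\lambda^{-(t-k_i)/2}\le\tfrac14\lambda^{-(t-k_r-N)/2}\le\tfrac14. \tag{2.13}
$$
The symmetric bound holds for $(B^{-t}\xi)^s$ when $t\le k_1-N_{j_1}$.

Apply (2.13) to the first $r-1$ marks with $t=k_r$, and compare with the lower bound for $\eta_r^u$. Together with the symmetric argument, this shows that
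$$
|(B^{-k_r}\xi)^u|\ge\tfrac12\lambda^{-\kappa N_{j_r}},\qquad|(B^{-k_1}\xi)^s|\ge\tfrac12\lambda^{-\kappa N_{j_1}}. \tag{2.14}
$$
Thus $\xi\ne0$. Every finite product $\prod(1+U^k\sigma_j)$ over marks is therefore a probability density.

Suppose that $r\ge2$, and let $K=\max(k_r,-k_1)$. By (2.10), $\sum_iN_{j_i}\le k_r-k_1\le2K$. Hence (2.14) and (2.1) give $|\xi|\ge c\lambda^{K/2}$. By (2.11),
$$
\Bigl\|\prod_iU^{k_i}\sigma_{j_i}\Bigr\|_{\mathcal M}\le C\lambda^{2\kappa K-\delta K/2}=C\lambda^{-\delta K/4}. \tag{2.15}
$$
Replacing $\psi$ by $\psi'$, one factor at a time, changes this product by at most $Cr\lambda^{-\delta K/4}\sup_j\|v_j-v_j'\|$ in the same norm.

**Step 4: the measure.** Expand the product
$$
\mu_\omega=\prod_{(k,j)\in\omega}(1+U^k\sigma_j)\,dx.
$$
By (2.3), a fixed $\xi$ is a frequency of $U^k\sigma_j$ for at most $C2^j$ values of $k$. The terms with one mark therefore contribute to its coefficient a sum of moduli with expectation at most $C\sum_j2^jq_j\le C\epsilon$.

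For $K\ge1$, the expected number of sets of $r$ marks in $[-K,K]$ is at most $(4K\epsilon)^r/r!$. For small $\epsilon$,
$$
\sum_{K\ge1}\lambda^{-\delta K/4}\sum_{r\ge2}r\,\frac{(4K\epsilon)^r}{r!}\le C\epsilon^2. \tag{2.16}
$$
By (2.15), the expansion of each Fourier coefficient thus converges absolutely, both almost surely and in mean. The finite products converge weakly almost surely, and this defines the probability measure $\mu_\omega$.

Put $\mu_\psi=\mathbb E\mu_\omega$. It is invariant because $\omega$ is stationary. Taking expectations in the expansion gives
$$
\mu_\psi=1+\sum_{k,j}q_jU^k\sigma_j+\mathcal R(\psi),
$$
where $\mathcal R(\psi)$ collects the terms with at least two marks. This remainder is real and invariant. By (2.15) and (2.16), $\|\mathcal R(\psi)\|_{\mathcal M}\le C\epsilon^2$, which also gives the stated bound on $\hat\mu_\psi$. Similarly,
$$
\|\mathcal R(\psi)-\mathcal R(\psi')\|_{\mathcal M}\le C\epsilon^2\sup_j\|v_j-v_j'\|\le C\epsilon\|\psi-\psi'\|_{\mathcal H^2}.
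$$
The quadratic part of $\sigma_j$ is the same for $\psi$ and $-\psi$, and $\sum_jq_jv_j=\psi$. Hence (2.8) and (2.9) hold with $\mathcal N(\psi)=\frac12(\mathcal R(\psi)-\mathcal R(-\psi))$.

**Step 5: mixing.** Fix $\xi,\xi'\in\mathbb Z^d$. We must show that $\hat\mu_\psi(\xi+B^n\xi')\to\hat\mu_\psi(\xi)\hat\mu_\psi(\xi')$.

Call an integer $t$ a *cut* if $|t-k|\ge N_j$ for every mark $(k,j)$. The intervals $(k-N_j,k+N_j)$ are disjoint, and their endpoints are cuts. For large $n$ there is thus a cut in $[n/3,2n/3]$, unless $\lfloor n/2\rfloor$ lies in such an interval with $N_j\ge n/20$. The probability of this exception is at most $\sum_{N_j\ge n/20}2N_j\pi_j$, which tends to zero.

Let $t$ be the first such cut. For any representation $\xi+B^n\xi'=\sum_iB^{k_i}\eta_i$ in the expansion, put
$$
\zeta=\xi-\sum_{k_i<t}B^{k_i}\eta_i=\sum_{k_i>t}B^{k_i}\eta_i-B^n\xi'.
$$
The first expression and (2.13) give $|(B^{-t}\zeta)^u|\le1/4+o(1)$. The second gives the same bound for $(B^{-t}\zeta)^s$. Both bounds are uniform over representations. Since $B^{-t}\zeta$ is an integer vector, $\zeta=0$ for large $n$. Therefore
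$$
\hat\mu_\omega(\xi+B^n\xi')=\hat\mu_{\omega,<t}(\xi)\,\hat\mu_{\omega,>t}(B^n\xi'),
$$
where the two probability measures on the right are the products over the marks on either side of $t$.

The first factor differs from $\hat\mu_\omega(\xi)$ only by terms that use a mark beyond $n/3$. By Step 4, their total modulus tends to zero in mean. By stationarity, the second factor is likewise close in mean to $\hat\mu_{\omega-n}(\xi')$, where $\omega-n$ is the shifted set of marks. All these coefficients have modulus at most one. Hence
$$
\hat\mu_\psi(\xi+B^n\xi')=\mathbb E\bigl[\hat\mu_\omega(\xi)\,\hat\mu_{\omega-n}(\xi')\bigr]+o(1),
$$
and mixing of $\omega$ gives the required limit. ∎

### 2.4. Distinct Invariant Measures with Identical Marginal Laws

**Theorem 7 (Finitely many typical marginal laws do not suffice).** *Let $T$ be a hyperbolic automorphism of $\mathbb T^d$, $d\ge2$, and let $p\ge1$. For every nondegenerate family $f_1,\dots,f_p$, and hence for a typical smooth family, there are mutually singular mixing $T$-invariant measures $\mu^+,\mu^-$ such that*
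$$
(f_i)_*\mu^+=(f_i)_*\mu^-,\qquad i=1,\dots,p.
$$
*Both measures can be chosen in any prescribed weak neighborhood of Lebesgue measure.*

*Proof.* We first find a nonzero invisible distribution. Let $\xi=(n,0,\dots,0)$ and $\phi=e_\xi+e_{-\xi}$. Hyperbolicity gives $B^k\xi\ne\pm\xi$ for $k\ne0$, so $\widehat{S\phi}(\xi)=1$. By (2.3), $\|S\phi\|_{\mathcal M}\le Cn^{-\delta}$.

Set $\psi_0=\phi-LS\phi$. Proposition 5 shows that $S\psi_0$ is invisible, and (2.7) gives $\widehat{S\psi_0}(\xi)=1+O(n^{-\delta})$. Fix $n$ for which this coefficient is nonzero. Rescale $\psi_0$ so that $\|\psi_0\|_{\mathcal H^2}=c_1/2$, and put $b=|\widehat{S\psi_0}(\xi)|>0$.

Now consider the map
$$
\psi\longmapsto\epsilon\psi_0-L\mathcal N(\psi)
$$
on the real ball $\|\psi\|_{\mathcal H^2}\le c_1\epsilon$. By (2.9), its Lipschitz constant is at most $1/2$ for small $\epsilon$. Since $\mathcal N(0)=0$, it maps the ball into itself. Let $\psi$ be its fixed point, and set $\mu^\pm=\mu_{\pm\psi}$. By (2.8),
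$$
\tfrac12(\mu^+-\mu^-)=\epsilon S\psi_0+\bigl(\mathcal N(\psi)-SL\mathcal N(\psi)\bigr).
$$
Both terms are invisible, so each $f_i$ has the same law under $\mu^+$ and $\mu^-$.

We have $\|\mathcal N(\psi)\|_{\mathcal M}\le C\epsilon^2$. The coefficient of the right side at the fixed frequency $\xi$ therefore has modulus at least $b\epsilon-C\epsilon^2$, which is positive for small $\epsilon$. The two measures are distinct and mixing, hence mutually singular. By the last bound in Proposition 6, both converge weakly to Lebesgue measure as $\epsilon\to0$. ∎

**Remark 1 (Order of the quantifiers).** The measures depend on the observables. This is unavoidable, since two distinct measures fixed in advance give different means to a typical observable. The order in Theorem 7 is the one relevant to a test that must detect every alternative.

### 2.5. Observations That Determine the Invariant Measure

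In this subsection, $X\subset\mathbb R^D$ is compact, and $T:X\to X$ is injective and Lipschitz with countably many periodic points. Hyperbolic toral automorphisms satisfy these assumptions. "Dimension" means upper box dimension. The next lemma is the standard parameter count of [5].

**Lemma 8 (Parameter count).** *Let $Y$ be a compact Euclidean set of dimension less than $r$. For $y\in Y$, let $\Lambda_yf\in\mathbb R^r$ be a fixed linear function of the values of $f$ at finitely many points, each a Lipschitz function of $y$. For typical $f$, we have $\Lambda_yf\ne0$ at every $y$ for which $\Lambda_y$ is onto.*

*Proof.* Let $\ell$ be the number of points. If $\Lambda_y$ is onto, so is its restriction to polynomials of degree at most $\ell$. Let $Y_n$ be the compact set where the $r$-th singular value of this restriction is at least $1/n$. The set of $f$ for which $\Lambda_yf$ vanishes somewhere on $Y_n$ is closed.

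Restrict the perturbation $P$ to a ball. A subset of $Y_n$ of diameter $\rho$ contains a zero of $\Lambda_y(f+P)$ only for $P$ in a set of measure $O(\rho^r)$. Since $o(\rho^{-r})$ such subsets cover $Y_n$, the closed set above is thin. ∎

**Theorem 9 (Delay laws for all invariant measures).** *Under the assumptions of this subsection, let $m\ge1$, and let $Z\subset X$ be a countable union of compact sets of dimension less than $m$. Put $\Phi=(f,f\circ T,\dots,f\circ T^{m-1})$. For typical $f$, all invariant measures $\mu,\nu$ with $\nu(Z)=1$ satisfy*
$$
\Phi_*\mu=\Phi_*\nu\quad\Longrightarrow\quad\mu=\nu.
$$
*In particular, if $m$ exceeds the dimension of $X$, the law of $\Phi$ determines every invariant measure.*

*Proof.* Let $Z'$ be one of the compact pieces, of dimension $s<m$, and choose $r$ with $D+rs<rm$. Apply Lemma 8 to the following countably many systems:

1. for each $0\le t_1<\dots<t_r$, the $rm$ differences $f(T^{t_i+l}x)-f(T^ly_i)$, $0\le l<m$, on $X\times(Z')^r$;
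2. for each periodic $x$, the $m$ differences $f(T^lx)-f(T^ly)$, with $y\in Z'$;
3. for each pair of distinct periodic points $x,y$, the difference $f(x)-f(y)$.

Fix a typical $f$. Let $\mathcal B$ be the $\sigma$-compact set of $x$ such that $\Phi(x)=\Phi(y)$ for some $y\in Z'\setminus\{x\}$. System 2 is onto when $y$ is not periodic. Systems 2 and 3 therefore show that $\mathcal B$ contains no periodic point.

Suppose that a nonperiodic $x$ visits $\mathcal B$ infinitely often. Choose visit times $t_i$ and corresponding partners $y_i$ inductively. Take each $t_i$ so late that the block $\{T^{t_i+l}x:0\le l<m\}$ avoids all points that occur in the earlier equations.

Consider system 1 as a function of the values of $f$ on these blocks. Its matrix is block triangular, with diagonal blocks $I-P_i$. The $(l,l')$ entry of $P_i$ is one if $T^ly_i=T^{t_i+l'}x$, and zero otherwise. Since $x$ is not periodic, all nonzero entries have the same value of $l'-l$. That value is not zero, because $y_i\ne T^{t_i}x$ and $T$ is injective. Thus $P_i$ is nilpotent and the system is onto, contrary to Lemma 8.

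By Poincaré recurrence, $\mathcal B$ is null for every invariant measure. For typical $f$ this holds for all pieces $Z'$ at once. If $\Phi_*\mu=\Phi_*\nu$, there is a coupling of $\mu$ and $\nu$ under which $\Phi(x)=\Phi(y)$ almost surely. Almost surely $y\in Z$ and $x$ lies in none of the sets $\mathcal B$, so $x=y$. ∎

**Corollary 10 (Exact number of readings on $\mathbb T^2$).** *Let $T$ be a hyperbolic automorphism of $\mathbb T^2$, with topological entropy $h_{\mathrm{top}}$. For typical smooth $f$:*

*(a) the law of $(f,f\circ T)$ determines every invariant measure, whereas the law of $f$ does not;*

*(b) every ergodic measure of entropy less than $h_{\mathrm{top}}/2$ is determined, among all invariant measures, by the law of $f$.*

*Proof.* For $m=1,2$, Appendix A gives a countable union $Z_m$ of compact sets of dimension less than $m$ that carries every ergodic measure of entropy less than $mh_{\mathrm{top}}/2$. Theorem 9 with $m=1$ proves (b).

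Lebesgue measure is the unique measure of maximal entropy [12], so $Z_2$ carries every other ergodic measure. Suppose that $\mu\ne\nu$ give $(f,f\circ T)$ the same law. The normalized positive and negative parts of $\mu-\nu$ then do so as well, and they are invariant and mutually singular. At least one has no Lebesgue component in its ergodic decomposition, and is thus carried by $Z_2$. This contradicts Theorem 9. The negative assertion in (a) is Theorem 7. ∎

The last result uses boundaries that are null for all invariant measures, an idea from the theory of the small boundary property [13]. Encoding points off a small exceptional set goes back to Kolmogorov's superposition theorem [14].

**Theorem 11 (One special smooth observable suffices).** *Under the assumptions of this subsection, for every $\epsilon\in(0,1)$ there is an $f\in C^\infty(\mathbb R^D)$ such that all invariant measures satisfy*
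$$
\|f_*\mu-f_*\nu\|_{\mathrm{TV}}\ge(1-\epsilon)\|\mu-\nu\|_{\mathrm{TV}}.
$$

*Proof.* By Lemma 8, a typical $h$ vanishes at no periodic point and at no $D+1$ distinct points of one orbit. By recurrence, its zero set is null for every invariant measure. Approximating the functions $x_l-c$, $c\in\mathbb Q$, we obtain a sequence $h_1,h_2,\dots$ of such functions in which any two distinct points of $X$ receive opposite signs from some term.

For each $n$, the supremum of $\mu(|h_n|\le\eta)$ over invariant $\mu$ tends to zero with $\eta$. Otherwise a weak limit of invariant measures would charge $\{h_n=0\}$. Choose $\eta_n>0$ so that this supremum is at most $\epsilon2^{-n-1}$. The compact set
$$
K=\{x\in X:|h_n(x)|\ge\eta_n\text{ for all }n\}
$$
then has measure at least $1-\epsilon/2$ under every invariant measure.

Let $\beta_n\in C_c^\infty(\mathbb R^D)$ equal one on $X\cap\{h_n\ge\eta_n\}$ and zero on $X\cap\{h_n\le-\eta_n\}$. Choose $a_n>0$ with $a_{n+1}\le a_n/3$ and $a_n\|\beta_n\|_{C^n}\le2^{-n}$. Then $f=\sum_na_n\beta_n$ is smooth and is injective on $K$.

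Put $\tau=\mu-\nu$. We have $T_*|\tau|\ge|T_*\tau|=|\tau|$, and the total masses agree, so $T_*|\tau|=|\tau|$. Consequently,
$$
\|f_*\tau\|_{\mathrm{TV}}\ge|\tau|(K)-|\tau|(X\setminus K)\ge(1-\epsilon)\|\tau\|_{\mathrm{TV}}.\qquad∎
$$

## 3. Consequences for Testing

Start two trajectories from ergodic measures $\mu$ and $\nu$, and let $\hat\mu_n$ and $\hat\nu_n$ be the empirical measures of their states. For an observable $f$, let $\hat F_n^\mu(s,t)$ and $\hat F_n^\nu(s,t)$ be the empirical distribution functions of consecutive pairs of readings. Let $I$ be a bounded open interval containing the range of $f$.

**Proposition 12 (Behavior under fixed alternatives).** *Let $T$ be a hyperbolic automorphism of $\mathbb T^d$. All limits below hold almost surely.*

*(a) For a typical smooth family $f_1,\dots,f_p$, there are mixing measures $\mu,\nu$ such that*
$$
\max_iW_1\bigl((f_i)_*\hat\mu_n,(f_i)_*\hat\nu_n\bigr)\to0,\qquad W_1(\hat\mu_n,\hat\nu_n)\to W_1(\mu,\nu)>0.
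$$

*(b) If $d=2$ and $f$ is typical, then $\iint_{I^2}|\hat F_n^\mu-\hat F_n^\nu|\,ds\,dt$ has a positive limit for all ergodic $\mu\ne\nu$.*

*(c) For the observable of Theorem 11, $W_1(f_*\hat\mu_n,f_*\hat\nu_n)$ has a positive limit for all ergodic $\mu\ne\nu$.*

*Proof.* By the ergodic theorem, the empirical measures converge weakly to $\mu$ and $\nu$. Weak continuity of $W_1$ on a compact space and dominated convergence identify each limit with the corresponding population distance. Apply Theorem 7, Corollary 10 and Theorem 11, respectively. ∎

In case (a), every scalar null hypothesis is exactly true, although the steady states are mutually singular. A test of these hypotheses that keeps its level $\alpha$ for this pair of processes therefore rejects with limiting probability at most $\alpha$. Better covariance estimation cannot change this.

In cases (b) and (c), any rejection threshold tending to zero gives power tending to one against every pair of distinct ergodic measures. The extra information used in (b) is already present in the estimator of [1]. Up to centering and boundary terms, its lag-one covariance matrix is $\hat F_n^\mu(s,t)$ evaluated on a grid. We do not study the null calibration of the bivariate statistic.

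## 4. Conclusion

For a hyperbolic toral automorphism, the marginal laws of finitely many typical smooth observables fail to separate the invariant measures, even the mixing ones close to Lebesgue measure. On $\mathbb T^2$, the joint law of two consecutive readings of one typical observable separates all of them. For identifying a steady state in that model, one joint law is thus enough where no finite number of typical marginal laws is.

Three questions remain. We have not shown that one of the two measures in Theorem 7 can be Lebesgue measure itself. Our proof uses the linear action on frequencies, so it does not cover nonlinear Anosov maps or the double pendulum. Finally, we do not know whether half the topological entropy is the exact threshold in Corollary 10(b).

## Appendix A. A Common Carrier for Measures of Small Entropy

Let $T$ be a hyperbolic automorphism of $\mathbb T^2$, and fix $h>0$. We construct a countable union of compact sets of dimension less than $2h/h_{\mathrm{top}}$ that carries every ergodic measure of entropy less than $h$. The counting follows Bowen [15].

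A Markov partition [16] gives a finite-to-one coding of $T$ by a subshift. Sequences that agree on $[-n,n]$ code points at distance at most $Ce^{-nh_{\mathrm{top}}}$. Every ergodic measure $\nu$ has an ergodic lift $\tilde\nu$ with the same entropy.

If this entropy is less than $h$, there are a rational $h'<h$, a length $\ell$, and a positive rational probability vector $P$ on words of length $\ell$ such that
$$
\int-\log P(w_0\cdots w_{\ell-1})\,d\tilde\nu<\ell h'.
$$
By the ergodic theorem, $\tilde\nu$-almost every sequence belongs, for some $n_0$, to the closed set defined by
$$
\sum_{k=-n}^n-\log P(w_k\cdots w_{k+\ell-1})\le(2n+1)\ell h'\qquad\text{for all }n\ge n_0.
$$

For a sequence in this set and each $n\ge n_0$, some residue class of $k$ modulo $\ell$ contributes at most $(2n+1)h'$ to the sum. The corresponding disjoint blocks cover $[-n+\ell,n]$, and the product of their $P$-probabilities is at least $e^{-(2n+1)h'}$. Hence at most $\ell e^{(2n+1)h'}$ words occur on that interval.

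The image of the closed set in $\mathbb T^2$ is therefore compact, of dimension at most $2h'/h_{\mathrm{top}}$. The union over the countably many choices of $(h',\ell,P,n_0)$ is the required carrier. ∎
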